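\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{\bf A Short Proof of the Berry--Esseen Bound\\ for Catoni's Mean Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Li and Xu (2026) proved a Berry--Esseen bound for Catoni's robust mean estimator that needs only a finite variance and no differentiability of the influence function. We give a short proof of their theorem by placing the estimator between two ordinary sample means. The only external tool is the classical Berry--Esseen inequality. The constant we obtain does not depend on the distribution of the data, and the estimator may be centered at the true mean with no additional error term. The same comparison also yields a Cram\'er-type moderate deviation theorem.
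\end{abstract}

\tableofcontents

\section{Introduction}

When data are heavy-tailed, a few observations can move the sample mean far from its target. Let $X_1,\dots,X_n$ be i.i.d.\ with mean $u$ and variance $\sigma^2\in(0,\infty)$. To limit the effect of such observations, \citet{Catoni} estimates $u$ by a root $\hat\theta$ of
\begin{equation}\label{eq-root}
 \sum_{i=1}^n\varphi\big[\alpha_n(X_i-\theta)\big]=0 .
\end{equation}
Here $\alpha_n>0$, and the influence function $\varphi$ is continuous, non-decreasing and subject to
\begin{equation}\label{eq-envelope}
 -\log(1-x+x^2/2)\le\varphi(x)\le\log(1+x+x^2/2),\qquad x\in\R .
\end{equation}
For a suitable $\alpha_n$ of order $n^{-1/2}$, this estimator obeys a sub-Gaussian deviation bound at a prescribed confidence level.

Normal approximation for robust estimators of location goes back to \citet{Huber}. For Huber's estimator with a diverging threshold, \citet{ZBFL} derived Berry--Esseen and moderate deviation bounds from a Bahadur representation, assuming at least three moments. The work closest to ours is \citet{CLX}. Their Theorem 2.1 covers every $\varphi$ as above and requires only a finite variance. It bounds the distance from $\sqrt n(\hat\theta-u_n)/\sigma$ to the normal law by truncated second and third moments, where $u_n$ solves the population version of \eqref{eq-root}.

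Their proof applies the Berry--Esseen inequality to a truncated form of the sum in \eqref{eq-root}, separately for each value of $\theta$. The mean and variance of the summands must then be followed as $\theta$ varies. This takes an inequality for the increments of $\varphi$, a separate lemma on $u_n-u$, and a long analysis of the standardized threshold.

We remove $\varphi$ and $\theta$ from the summands before computing any moment. Both sides of \eqref{eq-envelope} equal $x+O(|x|^3)$. As a result, on the interval $[u-\sigma,u+\sigma]$ the distribution function of $\hat\theta$ lies between those of two fixed sample means. The pointwise inequality behind this fact also locates $u_n$, on taking expectations. What remains is to estimate three moments of an explicit random variable.

Several ingredients are borrowed. Locating a root by the sign of a monotone score is the device of \citet{Huber} and \citet{Catoni}. \citet{Pinelis} obtained Berry--Esseen bounds for maximum likelihood estimators by bracketing them between smooth functions of sample means. \citet{Mathieu} used the flatness of $\varphi(x)-x$ at the origin to bound the bias for smooth scores. The truncation at level $\sqrt n\sigma$, the treatment of the far tails by monotonicity, and the two limit theorems for sums that we quote are as in \citet{CLX}.

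The contributions of this paper are the following. (i) We give a short proof of Theorem 2.1 of \citet{CLX}, with a constant that is uniform over the law of $X_1$ and over $\varphi$. (ii) We show that the same bound holds with $u$ in place of $u_n$, and we prove the corresponding moderate deviation result for both centerings. This removes the bias terms from their Corollaries 2.3 and 2.5. Their results on unknown variance and on regression are not considered here.

Section \ref{sec-main} states the results, and Section \ref{sec-proofs} proves them.

\section{Main Results}\label{sec-main}

\subsection{Berry--Esseen bound}

We work under the hypotheses of \citet[Assumption 2.1]{CLX}.

\begin{assu}\label{assu}
The influence function and the tuning parameter are as follows.
\begin{enumerate}[(a)]
\item $\varphi$ is continuous and non-decreasing, and \eqref{eq-envelope} holds.
\item $\alpha_n=a_n/\sigma$, with $a_n>0$ and $\limsup_{n\to\infty}\sqrt n\,a_n\le C_0<\infty$.
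\end{enumerate}
\end{assu}

By (b), the number
\[
 K=\max\Big\{1,\ \sup_{n\ge1}\sqrt n\,a_n\Big\}
\]
is finite. Let $\hat\theta$ be any measurable choice of root of \eqref{eq-root}, and let $u_n$ be any root of $x\mapsto\e\varphi[\alpha_n(X_1-x)]$. Roots exist by continuity, since $\varphi(-1)<0<\varphi(1)$, but they need not be unique. Write $\Phi$ for the standard normal distribution function, and put
\begin{align*}
 \beta_2&=\frac1{\sigma^2}\e\big\{|X_1-u|^2\mathbf 1(|X_1-u|\ge\sqrt n\sigma)\big\},\\
 \beta_3&=\frac1{\sqrt n\sigma^3}\e\big\{|X_1-u|^3\mathbf 1(|X_1-u|\le\sqrt n\sigma)\big\}.
\end{align*}

\begin{theo}\label{thm-BE}
Let Assumption \ref{assu} hold. There is a constant $C$, depending only on $K$, such that for every $n\ge1$ and each $v\in\{u_n,u\}$,
\begin{equation}\label{eq-BE}
 \sup_{z\in\R}\big|\p\big(\sqrt n(\hat\theta-v)/\sigma\le z\big)-\Phi(z)\big|\le C(\beta_2+\beta_3).
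\end{equation}
\end{theo}

The case $v=u_n$ gives Theorem 2.1 of \citet{CLX}, in which $C$ may depend on the law of $X_1$.

\begin{remark}
For a given $n$ the proof uses only $K\ge\max\{1,\sqrt n\,a_n\}$, so $K=C_0+1$ will do for all large $n$. Some dependence of $C$ on the sequence $(a_n)$, left implicit in \citet{CLX}, is unavoidable. To see this, let $X_1=\pm1$ with equal probabilities, and take an admissible $\varphi$ equal to $\operatorname{sign}(x)\log2$ for $|x|\ge1$. Condition (b) allows $a_n=2$ at any given odd $n\ge3$. Then \eqref{eq-root} has no root in $[-1/2,1/2]$. With $v=u_n=0$, the left side of \eqref{eq-BE} is therefore at least $\Phi(1/2)-1/2$, while $\beta_2+\beta_3=n^{-1/2}$.
\end{remark}

With $\xi=(X_1-u)/\sigma$ we have $\beta_2+\beta_3\le2\e\{\xi^2\min(1,|\xi|/\sqrt n)\}$. Dominated convergence and the inequality $\min(1,y)\le y^\delta$, for $y\ge0$ and $0<\delta\le1$, give the next statement.

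\begin{coro}\label{coro}
Under Assumption \ref{assu}, $\sqrt n(\hat\theta-u)/\sigma$ converges in distribution to $N(0,1)$. For each $\delta\in(0,1]$,
\[
 \sup_{z\in\R}\big|\p\big(\sqrt n(\hat\theta-u)/\sigma\le z\big)-\Phi(z)\big|
 \le Cn^{-\delta/2}\sigma^{-2-\delta}\,\e|X_1-u|^{2+\delta},
\]
where $C$ depends only on $K$.
\end{coro}

\begin{remark}
In Corollaries 2.2 and 2.3 of \citet{CLX}, this limit theorem requires $\sqrt n\,a_n\to0$, and this bound carries the extra term $C\sqrt n\,a_n$. Corollary \ref{coro} also covers Catoni's tuning $a_n\asymp n^{-1/2}$, for which that term does not tend to zero.
\end{remark}

\subsection{Moderate deviations}

Under a stronger moment condition, the same argument controls the relative error in the tail.

\begin{theo}\label{thm-MD}
Let Assumption \ref{assu} hold, and let $\e\exp\big(t_0\sqrt{|X_1-u|/\sigma}\big)\le C_1$ for some positive constants $t_0$ and $C_1$. There are $c_0,C>0$, depending only on $K$, $t_0$ and $C_1$, such that for $v\in\{u_n,u\}$ and $0\le z\le c_0n^{1/6}$,
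\begin{equation}\label{eq-MD}
 \Big|\frac{\p\big(\sqrt n(\hat\theta-v)/\sigma>z\big)}{1-\Phi(z)}-1\Big|\le C(1+z^3)n^{-1/2}.
\end{equation}
\end{theo}

\begin{remark}
The case $v=u_n$ corresponds to Theorem 2.4 of \citet{CLX}. Their moment condition is placed on $X_1$ itself and describes the same class of distributions. We standardize because the constants must otherwise depend on $\sigma$. Indeed, for Bernoulli$(p)$ data and fixed $n$, we have $\p(\hat\theta>u_n)\le np\to0$ as $p\to0$.
\end{remark}

\section{Proofs of main results}\label{sec-proofs}

Replacing $X_i$ by $(X_i-u)/\sigma$, we assume that $u=0$ and $\sigma=1$. Then $\alpha_n=a_n\le K/\sqrt n$. We write $X=X_1$. The value of $C$ may differ between occurrences, and until Section \ref{sec-MD} it depends only on $K$.

\subsection{A preliminary lemma}

Define
\[
 g(x)=\begin{cases}4K^2(1+|x|^3)/n,&|x|\le\sqrt n,\\ 4K^2|x|,&|x|>\sqrt n,\end{cases}
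 \qquad m=\e g(X),\qquad
 \theta_\pm=\frac1n\sum_{i=1}^n\big(X_i\pm g(X_i)\big).
\]
Note that $0<g(x)\le4K^2(1+|x|)$ for all $x$.

\begin{lem}\label{lem}
For every $t\in[-1,1]$,
\begin{equation}\label{eq-bracket}
 \theta_+\le t\ \Longrightarrow\ \hat\theta<t,
 \qquad\qquad
 \theta_-\ge t\ \Longrightarrow\ \hat\theta>t .
\end{equation}
Moreover, if $m\le1$, then $|u_n|<m$.
\end{lem}

\begin{proof}
The function $\ell(y)=\log(1+y+y^2/2)$ satisfies $\ell(0)=0$ and
\[
 0\le1-\ell'(y)=\frac{y^2}{1+(1+y)^2}\le\min\{y^2,2\}.
\]
Since $-\ell(-y)\le\varphi(y)\le\ell(y)$, integration gives $|\varphi(y)-y|\le\min\{|y|^3/3,\,2|y|\}$. Hence $\psi(y)=\varphi(\alpha_ny)/\alpha_n$ satisfies
\[
 |\psi(y)-y|\le\min\Big\{\frac{K^2|y|^3}{3n},\ 2|y|\Big\}.
\]
Take $y=x-t$ with $|t|\le1$. Use $|y|^3\le4(1+|x|^3)$ when $|x|\le\sqrt n$, and $|y|<2|x|$ when $|x|>\sqrt n$. In both cases,
\begin{equation}\label{eq-key}
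 x-g(x)-t<\psi(x-t)<x+g(x)-t .
\end{equation}
Averaging \eqref{eq-key} over the sample, and over the law of $X$, gives
\[
 \theta_--t<\frac1n\sum_{i=1}^n\psi(X_i-t)<\theta_+-t,
 \qquad
 -m-t<\e\psi(X-t)<m-t .
\]
The two middle terms are non-increasing functions of $t\in\R$, and they vanish at $\hat\theta$ and $u_n$ respectively. So the first pair of inequalities gives \eqref{eq-bracket}. The second pair, at $t=\pm m$, gives $|u_n|<m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-BE}}

We use the classical inequality of \citet{Berry} and \citet{Esseen}. If $Y_1,\dots,Y_n$ are i.i.d.\ with mean $\mu$ and variance $s^2>0$, then, with an absolute constant $C$,
\begin{equation}\label{eq-classical}
 \sup_{z\in\R}\Big|\p\Big(\frac1{\sqrt n}\sum_{i=1}^nY_i\le z\Big)-\Phi\Big(\frac{z-\sqrt n\mu}{s}\Big)\Big|
 \le\frac{C\,\e|Y_1-\mu|^3}{s^3\sqrt n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-BE}]
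Put $\beta=\beta_2+\beta_3$. From $x^2\le1/2+|x|^3$ we get $1=\e X^2\le\beta_2+1/2+\sqrt n\beta_3$, so $n^{-1/2}\le2\beta$. The definition of $g$ now gives
\begin{equation}\label{eq-g}
 \e\big\{\max(\sqrt n,|X|)\,g(X)\big\}\le4K^2(n^{-1/2}+\beta_3+\beta_2)\le12K^2\beta .
\end{equation}

Fix one of the two signs, and let
\[
 Y_i=\big(X_i\pm g(X_i)\big)\mathbf 1(|X_i|\le\sqrt n),
\]
with mean $\mu$ and variance $s^2$. The difference $D=Y_1-X$ satisfies $|D|\le g(X)$, because $g(x)\ge|x|$ for $|x|>\sqrt n$. Also $\mu=\e D$ and $s^2=1+2\e(XD)+\operatorname{Var}D$. Thus \eqref{eq-g} and $g(x)\le4K^2(1+|x|)$ yield
\begin{equation}\label{eq-moments}
\begin{aligned}
 \sqrt n|\mu|&\le\sqrt n\,m\le C\beta,\\
 |s^2-1|&\le\e\big\{2|X|g(X)+g(X)^2\big\}\le C\beta,\\
 \e|Y_1-\mu|^3&\le8\,\e|Y_1|^3\le C(1+\sqrt n\beta_3)\le C\sqrt n\beta .
\end{aligned}
\end{equation}
The left side of \eqref{eq-BE} is at most $1$. We may therefore assume that $\beta$ is so small, in terms of $K$, that $m\le1$ and $s\ge1/2$.

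The variables $\sqrt n\theta_\pm$ and $n^{-1/2}\sum_iY_i$ differ with probability at most $n\p(|X|>\sqrt n)\le\beta_2$. Since $\Phi'(y)$ and $|y|\Phi'(y)$ are at most $1/2$, we also have $|\Phi((z-b)/s)-\Phi(z)|\le|b|+|s-1|$ for all real $b$ and $z$. Hence \eqref{eq-classical} and \eqref{eq-moments} give
\[
 \sup_{z\in\R}\big|\p(\sqrt n\theta_\pm\le z)-\Phi(z)\big|\le C\beta .
\]
For $|z|\le\sqrt n$, Lemma \ref{lem} shows that
\[
 \p(\sqrt n\theta_+\le z)\le\p(\sqrt n\hat\theta\le z)\le\p(\sqrt n\theta_-\le z),
\]
and so $|\p(\sqrt n\hat\theta\le z)-\Phi(z)|\le C\beta$ in this range. Distribution functions are monotone, so the bound extends to $|z|>\sqrt n$ at the additional cost $\Phi(-\sqrt n)\le n^{-1/2}\le2\beta$. This proves \eqref{eq-BE} for $v=u=0$.

Centering at $u_n$ shifts $z$ by $\sqrt n\,u_n$. By Lemma \ref{lem} and \eqref{eq-moments}, this changes $\Phi(z)$ by at most $\sqrt n\,m\le C\beta$, which proves \eqref{eq-BE} for $v=u_n$.
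\end{proof}

\subsection{Proof of Theorem \ref{thm-MD}}\label{sec-MD}

In place of \eqref{eq-classical} we use the i.i.d.\ case of \citet[Proposition 4.6]{CFS}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean $0$, variance $1$ and $\e\exp(t_1\sqrt{|\xi_1|})\le M$, where $t_1>0$. Then
\begin{equation}\label{eq-CFS}
 \Big|\frac{\p\big(n^{-1/2}\sum_{i=1}^n\xi_i\ge x\big)}{1-\Phi(x)}-1\Big|\le C(t_1,M)\frac{1+x^3}{\sqrt n},
 \qquad 0\le x\le t_1^{2/3}n^{1/6}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-MD}]
Constants may now depend on $K$, $t_0$ and $C_1$. We have $\e X^6\le C$, and hence $\beta_2+\beta_3\le Cn^{-1/2}$. So Theorem \ref{thm-BE} settles the range $0\le z\le1$. Let $1\le z\le c_0n^{1/6}$. This forces $n\ge c_0^{-6}$, so by choosing $c_0$ small we may take $n$ as large as we need.

Fix a sign, and now let $Y_i=X_i\pm g(X_i)$, with mean $\mu$ and variance $s^2$. The bound $g(x)\le4K^2(1+|x|^3)/n$ holds for every $x$. Arguing as in \eqref{eq-moments}, and using Lemma \ref{lem}, we get
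\[
 |\mu|=m\le C/n,\qquad|s^2-1|\le C/n,\qquad|v|\le m .
\]
The variables $\xi_i=(Y_i-\mu)/s$ satisfy $|\xi_i|\le C(1+|X_i|)$. Hence \eqref{eq-CFS} applies to them, with $t_1$ and $M$ depending only on $K$, $t_0$ and $C_1$.

Put $t=v+z/\sqrt n$ and $x=\sqrt n(t-\mu)/s$. Then $|t|\le1$ and $|x-z|\le Cn^{-1/2}\le1$. In particular $0\le x\le2z\le t_1^{2/3}n^{1/6}$ when $c_0$ is small. The standard bound $\Phi'(y)\le(1+y)(1-\Phi(y))$ for $y\ge0$ gives
\[
 \Big|\log\frac{1-\Phi(x)}{1-\Phi(z)}\Big|\le(1+2z)|x-z|\le Czn^{-1/2}.
\]
Since $\{\theta_\pm\ge t\}=\{n^{-1/2}\sum_i\xi_i\ge x\}$, this and \eqref{eq-CFS} show that
\[
 \Big|\frac{\p(\theta_\pm\ge t)}{1-\Phi(z)}-1\Big|\le C(1+z^3)n^{-1/2}.
\]
By Lemma \ref{lem}, $\p(\theta_-\ge t)\le\p(\hat\theta>t)\le\p(\theta_+\ge t)$, and \eqref{eq-MD} follows.
\end{proof}

\end{document}
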